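# The networks that stimuli can teach through STDP and homeostatic plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Galtier and Wainrib showed that a combination of spike-timing dependent plasticity (STDP) and homeostatic plasticity approximates a gradient descent, and that learning converges. We ask where it can converge as the stimulus varies. The gradient descent reaches exactly the connectivities that fail the classical diagonal Lyapunov test. The biological rule reaches every connectivity, however narrow its STDP window. More generally, a window can teach every network if and only if neither it nor its negative is a Popov–Zames–Falb multiplier. As the width $1/\gamma$ of the window shrinks, the stimulus amplitude needed for a given network either stays bounded or grows like $\sqrt\gamma$, and we determine which. For slow stimuli, large Gaussian networks become teachable at a sharp threshold, equal to $1/\sqrt2$ times the threshold of chaos.

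## 1 Introduction

A plasticity rule turns experience into connectivity. Most analyses fix the experience and compute the connectivity. The converse question is just as basic: which networks can the rule produce at all? The answer describes what a teacher who controls only the stimulus can achieve, and it gives predictions that hold in every environment.

In machine learning, the design of data that lead a learner to a prescribed model is called machine teaching. For least-squares regression the teacher chooses inputs and labels separately, and the issue is the number of examples (Liu and Zhu, 2016). The recurrent network of Galtier and Wainrib (2013) also solves a least-squares problem, later extended to noisy reservoirs (Galtier et al., 2014). Here, however, a single trajectory supplies both inputs and labels, so a teaching stimulus need not exist.

In neuroscience, structural effects of particular rules are known. Hebbian learning leads to symmetric weights (Galtier et al., 2012), and STDP promotes or suppresses certain motifs (Ocker et al., 2015). Closest to our question, Lajoie et al. (2017) model the weight changes induced by spike-triggered stimulation, and Borra et al. (2024) numerically optimize stimulation protocols that steer a plastic network towards a target. These works do not characterize the attainable connectivities, and we know of no such characterization for the rules of Galtier and Wainrib.

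Our answer uses two notions from control theory. The first is diagonal stability (Barker et al., 1978), a standard sufficient condition for a neural network to converge to rest (Forti and Tesi, 1995). The second is the class of multipliers of O'Shea (1967) and Zames and Falb (1968). We borrow the rearrangement inequality behind these multipliers (see also Willems and Brockett, 1968). We also borrow the idea that signals placed far apart in time produce convex combinations of correlations. It underlies the lossless S-procedure of Megretski and Treil (1993) and converse stability theorems such as that of Khong and Su (2021). In our problem the nonlinearity is fixed, and $n^2$ correlation equations must be solved exactly by one periodic signal.

Section 2 describes the networks taught by the gradient descent. Section 3 treats the biological rule, the amplitude it requires, and slow stimuli. Section 4 establishes three technical results and derives the theorems from them. Section 5 discusses consequences and limitations.

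## 2 Networks taught by the theoretical rule

### 2.1 Set-up

The spontaneous activity of a network of $n$ neurons obeys
$$\dot v=-lv+WS(v),\tag{1}$$
where $l>0$, $W\in\mathbb R^{n\times n}$, and $S=\tanh$ acts entrywise.

A *signal* is a smooth periodic function $x:\mathbb R\to\mathbb R^n$ of any period, possibly constant. We write $\langle\cdot\rangle$ for the time average, a prime for transposition, and $\|x\|_\infty=\max_{i,t}|x_i(t)|$.

Given a stimulus $u$, the theoretical rule is the gradient descent of $\frac12\langle|\dot u+lu-WS(u)|^2\rangle$. It has the form
$$\dot W=G_W(x),\qquad G_W(x):=\big\langle\,(Kx-WS(x))\,S(x)'\,\big\rangle,\tag{2}$$
with $x=u$ and $Kx=K_\infty x:=\dot x+lx$.

We say that $x$ *teaches* $W$ if
$$G_W(x)=0\qquad\text{and}\qquad \langle S(x)S(x)'\rangle\succ0 .$$
Since (2) is affine in the connectivity, this means exactly that every solution of (2) converges to $W$. The matrix $W$ is *teachable* if some signal teaches it.

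### 2.2 Range of the gradient descent

Define
$$\alpha(W)=\min\{a\in\mathbb R:\ DW+W'D\preceq 2aD\ \text{ for some diagonal } D\succeq0,\ D\ne0\}.\tag{3}$$
The set is nonempty and bounded below by $\min_iW_{ii}$. Normalizing $\operatorname{tr}D=1$ shows that it is closed, so the minimum exists. For fixed $a$, the condition is a linear matrix inequality in $D=\operatorname{diag}(d_i)$.

The inequality $\alpha(W)\le l$ is the diagonal Lyapunov test, with singular $D$ allowed. When it holds, the neurons with $d_i>0$ receive no input from the others, and the Lyapunov function $\sum_id_i\log\cosh v_i$ shows that they fall silent.

**Theorem 1.** *The gradient rule can teach $W$ if and only if $\alpha(W)>l$. For $n\ge3$, the stimulus can then be chosen to be a periodic orbit of a smooth vector field on $\mathbb R^n$.*

The last sentence meets the assumption $\dot u=\xi(u)$ made by Galtier and Wainrib.

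### 2.3 Example

Theorem 1 might suggest that a taught network is always spontaneously active. This is false. Take $l=1$ and the excitatory–inhibitory pair
$$W=\begin{pmatrix}3/2&-1/3\\3&0\end{pmatrix},\qquad C=\begin{pmatrix}14&18\\18&27\end{pmatrix}\succ0,\qquad (W-I)C=\begin{pmatrix}1&0\\24&27\end{pmatrix}.$$
If $D$ satisfied (3) with $a=1$, we would have $d_1+27d_2=\operatorname{tr}(D(W-I)C)\le0$, which is impossible. So $W$ is teachable. By Theorem 4(b) below, both rules learn it from arbitrarily slow stimuli.

Yet every trajectory of (1) tends to zero. A nonzero equilibrium would give, by oddness, one with $s=S(v_1)>0$. Since $v_1\ge s+s^3/3$, it would satisfy
$$\tfrac13S(3s)\le s/2-s^3/3 .$$
For $s\le1/3$, the left side is at least $sS(1)>s/2$. For $s\ge1/3$ it exceeds $1/4$, while the right side is at most $1/(3\sqrt2)<1/4$. The origin is therefore the only equilibrium.

It is a sink, since $W-I$ has trace $-1/2$ and determinant $1/2$. Trajectories are bounded, and the divergence is at most $-1/2$, which excludes cycles. The Poincaré–Bendixson theorem gives the claim.

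## 3 Networks taught by the biological rule

### 3.1 General windows

Let $g_l(t)=le^{-lt}\mathbf 1_{t>0}$ and $\Sigma_\gamma(t)=\frac\gamma2e^{-\gamma|t|}$, and let $\Delta_\gamma=\dot\Sigma_\gamma$. After temporal averaging, the biological rule of Galtier and Wainrib (2013, Section 4.1) is (2) with
$$x=u*g_l,\qquad Kx=K_\gamma x:=(\Delta_\gamma+l\Sigma_\gamma)*x=\Sigma_\gamma*(\dot x+lx).$$
The term containing $K_\gamma$ is STDP, and the term containing $W$ is homeostatic. We work with this averaged rule throughout. Every signal $x$ arises from exactly one stimulus, namely $u=x+\dot x/l$.

To cover both rules, call a *window* any operator
$$Kx=k_1\dot x+k_0x+k*x,\qquad k_0,k_1\in\mathbb R,\quad k\in L^1(\mathbb R;\mathbb R).$$
Its symbol is $\hat K(\omega)=ik_1\omega+k_0+\int k(s)e^{-i\omega s}ds$. Put $\kappa=\inf_\omega\operatorname{Re}\hat K(\omega)$.

**Theorem 2.** *Consider rule (2) with a window $K$, in any dimension.*

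*(a) If $\|k\|_1>|k_0|$, every matrix is teachable. In particular, the biological rule can teach every matrix, for every $0<\gamma<\infty$.*

*(b) If $k_0\ge\|k\|_1$, every teachable $W$ satisfies $\alpha(W)\ge\kappa$.*

*(c) If $k_0>\|k\|_1$ and $k_1\ne0$, then $W$ is teachable if and only if $\alpha(W)>\kappa$.*

The case $k_0\le-\|k\|_1$ follows by changing the signs of $K$ and $W$. Hence a window teaches every network exactly when $\|k\|_1>|k_0|$. The windows in (b) are the Zames–Falb multipliers for odd nonlinearities, with a Popov term $k_1\dot x$ added.

### 3.2 The price in amplitude

For each fixed signal, $K_\gamma x\to K_\infty x$ as $\gamma\to\infty$, although the two rules have different ranges. To see what the additional networks cost, set
$$R_\gamma(W)=\inf\{\|u\|_\infty:\ u*g_l\text{ teaches }W\text{ under }K_\gamma\}.$$

**Theorem 3.** *Fix $l$ and $W$.*

*(a) If $\alpha(W)>0$, then $R_\gamma(W)=O(1)$ as $\gamma\to\infty$.*

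*(b) If $\alpha(W)\le0$, then $R_\gamma(W)=O(\sqrt\gamma)$ as $\gamma\to\infty$, and*
$$R_\gamma(W)\ge\tfrac1{15}\sqrt{\gamma/l}\qquad\text{for all }\gamma\ge l .$$

For instance, $\alpha(0)=0$. There is thus a stimulus that erases every initial connectivity, and the amplitude it requires is of order exactly $\sqrt\gamma$.

### 3.3 Slow stimuli and random networks

Galtier and Wainrib relate the two rules for slow inputs. Call a signal *$\Omega$-slow* if it is a trigonometric polynomial with angular frequencies in $[-\Omega,\Omega]$. This holds for $u$ if and only if it holds for $u*g_l$. Below, $\gamma=\infty$ denotes the gradient rule.

**Theorem 4.** *Let $0<\gamma\le\infty$.*

*(a) Suppose that $0<\Omega<\gamma$ and $\varepsilon:=(l+\Omega)\Omega^2/(\gamma^2-\Omega^2)\le l$. Every $W$ taught by an $\Omega$-slow stimulus, of any amplitude, satisfies $\alpha(W)\ge l-\varepsilon$.*

*(b) Suppose that, for some $C\succeq0$, the matrix $B=(W-lI)C$ has positive diagonal and $B_{jj}>|B_{ji}|$ for all $i\ne j$. Then for every $\Omega>0$, some $\Omega$-slow stimulus teaches $W$.*

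For large random networks, the necessary and sufficient conditions meet.

**Theorem 5.** *Let $W$ have independent $\mathcal N(0,\sigma^2/n)$ entries, and let $n\to\infty$.*

*(a) Suppose $\sigma<l/\sqrt2$. For each $\gamma$ there is $\Omega>0$, independent of $n$, such that with probability tending to one no $\Omega$-slow stimulus teaches $W$. For the gradient rule this holds for all stimuli.*

*(b) Suppose $\sigma>l/\sqrt2$. There is $R$, depending only on $\sigma/l$, such that with probability tending to one the following holds: for all $0<\gamma\le\infty$ and $\Omega>0$, some $\Omega$-slow stimulus with $\|u\|_\infty\le R$ teaches $W$.*

Mean-field theory places the onset of chaos at $\sigma=l$ (Sompolinsky et al., 1988). A slowly varying stimulus, with amplitude independent of $n$, can therefore imprint all $n^2$ weights of a typical network in the chaotic regime.

## 4 Link between teaching and stability certificates

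Fix $W$ and $K$. For a matrix $M$, put
$$J_M(x)=\operatorname{tr}(MG_W(x))=\big\langle S(x)'M\,(Kx-WS(x))\big\rangle .$$
A *certificate* on a class $\mathcal X$ of signals is a matrix $M\ne0$ such that $J_M(x)\ge0$ for all $x\in\mathcal X$.

### 4.1 Three technical results

The first result builds a teaching signal when no certificate exists. The second restricts the possible certificates. The third is the classical inequality from which our obstructions come.

#### 4.1.1 Mixing signals

**Lemma 1.** *If there is no certificate on $\mathcal X$, then $W$ is teachable. Moreover:*

*(i) If $\|x+\dot x/l\|_\infty\le R$ on $\mathcal X$, the teaching signal can be chosen with $\|x+\dot x/l\|_\infty\le R+1$.*

*(ii) If $\mathcal X$ consists of constants, it can in addition be chosen $\Omega$-slow, for any given $\Omega>0$.*

*Proof.* **Convex weights.** By compactness of the unit sphere of matrices, there are $x^1,\dots,x^m\in\mathcal X$ on which no certificate exists. Put $G_a=G_W(x^a)$. A finitely generated cone is closed, so by separation the $G_a$ generate $\mathbb R^{n\times n}$ as a cone.

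Writing $-\sum_aG_a$ as a nonnegative combination of the $G_a$, we obtain weights $\theta_a^0>0$ with $\sum\theta_a^0=1$ and $\sum\theta^0_aG_a=0$. Choose linear forms $\Lambda_a$ with $\sum\Lambda_a(Z)G_a=Z$. After subtracting a multiple of $\theta^0$, we may assume $\sum\Lambda_a=0$.

On a small closed ball $\mathcal B$ about zero, $\theta(Z)=\theta^0+\Lambda(Z)$ is then a probability vector with
$$\theta_a(Z)\ge\theta_a^0/2,\qquad\sum_a\theta_a(Z)G_a=Z .$$
Also $\sum_a\theta_a^0\langle S(x^a)S(x^a)'\rangle\succ0$. Indeed, a vector in its kernel is annihilated by every $G_a$, hence by every matrix.

**Approximate realization.** We construct signals $x_\theta$ of a common period $T$, depending continuously on $\theta$ in $C^1$, such that
$$\begin{aligned}G_W(x_\theta)&=\textstyle\sum_a\theta_aG_a+o(1),\\ \langle S(x_\theta)S(x_\theta)'\rangle&=\textstyle\sum_a\theta_a\langle S(x^a)S(x^a)'\rangle+o(1),\end{aligned}\tag{4}$$
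uniformly on $\theta(\mathcal B)$.

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $t_a=T(\theta_1+\dots+\theta_a)$, define on $[0,T]$
$$x_\theta(t)=\sum_a\chi\Big(\frac{t-t_{a-1}}{\sqrt T}\Big)\,\chi\Big(\frac{t_a-t}{\sqrt T}\Big)\,x^a(t),$$
and extend periodically. These signals and their derivatives are uniformly bounded.

Outside a fraction $O(T^{-1/2})$ of times $t$, the signal $x_\theta$ coincides with a single $x^a$ on $[t-\sqrt T,t+\sqrt T]$. At these times,
$$|Kx_\theta-Kx^a|=O\Big(\int_{|s|>\sqrt T}|k|\Big).$$
The integral of a fixed periodic function over an interval is its mean times the length, up to a bounded error. This gives (4) as $T\to\infty$. The cutoffs have derivatives $O(T^{-1/2})$, which gives the bound in (i).

For (ii) we use another family. Let $y_\theta$ be the $1$-periodic step function equal to the constant $x^a$ on consecutive intervals of length $\theta_a$. Let $p_\theta$ be its Fejér mean of order $N$, and set $x_\theta(t)=p_\theta(t/T)$.

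The $y_\theta$ form a compact subset of $L^2$, so $p_\theta\to y_\theta$ in $L^2$ uniformly in $\theta$. Also $\|p_\theta\|_\infty\le\|y_\theta\|_\infty$. For fixed $N$, both $Kx_\theta-\hat K(0)x_\theta$ and $\dot x_\theta$ tend uniformly to zero as $T\to\infty$. Choosing $N$ large and then $T$ large gives (4), the bound in (i), and frequencies at most $2\pi N/T\le\Omega$.

**Exact realization.** Once the errors in (4) are small, the continuous map $Z\mapsto Z-G_W(x_{\theta(Z)})$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, at which $G_W=0$. The second line of (4) gives the required positive definiteness. ∎

#### 4.1.2 Probing a certificate

**Lemma 2.**

*(a) Let $z\in\mathbb R^n$ and $\omega\in\mathbb R$. If $J_M(rz\cos\omega t)\ge0$ for all small $r$, then $z'M(\operatorname{Re}\hat K(\omega)I-W)z\ge0$.*

*(b) If $\hat K(0)>0$, a certificate on the constants satisfies $M_{jj}\ge\sum_{i\ne j}|M_{ij}|$ for every $j$.*

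*(c) If $k_1\ne0$, a certificate on all signals is diagonal.*

*(d) If $\|k\|_1>|k_0|$, there is no certificate on all signals.*

*Proof.* (a) Expanding $S$ gives
$$J_M(rz\cos\omega t)=r^2\langle\cos^2\omega t\rangle\,z'M(\operatorname{Re}\hat K(\omega)I-W)z+O(r^4).$$

(b) Take the constant with $x_j=r$ and $x_i=-b\operatorname{sgn}M_{ij}$ for $i\ne j$. As $r\to\infty$,
$$J_M(x)/r\to\hat K(0)\Big(M_{jj}-S(b)\sum_{i\ne j}|M_{ij}|\Big).$$
Now let $b\to\infty$.

(c) The form $\sum_{i,j}M_{ij}S(y_i)\,dy_j$ is closed only if
$$M_{ij}(1-S(y_i)^2)=M_{ji}(1-S(y_j)^2)\qquad\text{for all }y\text{ and all }i\ne j,$$
which forces $M$ to be diagonal. If $M$ is not diagonal, some suitably oriented smooth loop $y$ therefore has $k_1\langle S(y)'M\dot y\rangle<0$. For $x(t)=y(Nt)$ this term is multiplied by $N$, while the other terms of $J_M$ stay bounded.

(d) Suppose that $M$ is a certificate. The term $k_1\dot x$ contributes nothing to $J_M$: either $k_1=0$, or $M$ is diagonal by (c) and $\langle S(x_i)\dot x_i\rangle=0$. We may thus assume $k_1=0$. By continuity in $L^2$, the inequality $J_M\ge0$ extends to bounded measurable periodic functions.

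The periodization $k_T=\sum_{p\in\mathbb Z}k(\cdot+pT)$ satisfies $\int_0^T|k_T|\ge\|k\|_1-2\int_{|s|>T/2}|k|$. Fix $T$ with $\int_0^T|k_T|>|k_0|$.

Let $\phi$ be the $T$-periodic pulse equal to $1/h$ on $[0,h]$ and to $0$ on $(h,T)$, and put $f=K\phi$. As $h\to0$, we have $k*\phi\to k_T$ in $L^1(0,T)$. Hence $\int_0^h|f|\to|k_0|$ and $\int_h^T|f|\to\int_0^T|k_T|$. We can therefore fix $h$ and $b>0$ with
$$S(b)\int_h^T|f|>\int_0^h|f| .$$

Let $c=Me_j$ be a nonzero column of $M$. Put $y_i=-b\operatorname{sgn}(c_if)$ and $x=r\phi e_j+y$. Since $x=y$ on $(h,T)$,
$$TJ_M(x)=r\int_0^TS(x)'c\,f+O(1)\le r\|c\|_1\Big(\int_0^h|f|-S(b)\int_h^T|f|\Big)+O(1).$$
This tends to $-\infty$ as $r\to\infty$, a contradiction. ∎

#### 4.1.3 The Zames–Falb inequality

**Lemma 3.** *Let $x$ be a scalar signal, $\varphi$ a continuous odd nondecreasing function, and $\nu$ a signed measure of finite total variation $\|\nu\|$. Then*
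$$\big|\langle S(x)\,(\nu*\varphi(x))\rangle\big|\le\|\nu\|\,\langle S(x)\varphi(x)\rangle .$$

*Proof.* On the circle of times, the sets $\{S(|x|)>a\}$ and $\{\varphi(|x|)>b\}$ are nested. Translating one of them cannot increase the measure of their intersection. Integrating over $a,b>0$ gives
$$\langle|S(x)|\,|\varphi(x(\cdot-s))|\rangle\le\langle S(x)\varphi(x)\rangle\qquad\text{for every }s.$$
It remains to integrate against $|\nu|$. ∎

### 4.2 Main result: proof of Theorems 1 and 2

All our obstructions reduce to one neuron. Suppose that $x$ teaches $W$, and let $D$ attain the minimum in (3). Then
$$0=J_D(x)\ge\sum_id_i\Big(\langle S(x_i)Kx_i\rangle-\alpha(W)\langle S(x_i)^2\rangle\Big).$$
No component of a teaching signal vanishes identically. Hence there is an index $i$ with
$$x_i\not\equiv0,\qquad\langle S(x_i)Kx_i\rangle\le\alpha(W)\langle S(x_i)^2\rangle.\tag{5}$$

*Proof of Theorem 2.* Part (a) follows from Lemmas 2(d) and 1.

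For a scalar signal $x$, write $x=S(x)+\varphi(x)$, where $\varphi=\mathrm{id}-S$ is odd and increasing. The derivative term contributes nothing to $\langle S(x)Kx\rangle$. Applying Parseval's identity to the part $S(x)$ and Lemma 3 to the part $\varphi(x)$ gives
$$\langle S(x)Kx\rangle\ge\kappa\langle S(x)^2\rangle+(k_0-\|k\|_1)\langle S(x)\varphi(x)\rangle .$$
The last average is positive unless $x\equiv0$. Together with (5), this proves (b) and the necessity in (c).

Conversely, suppose in (c) that $W$ is not teachable. By Lemma 1 there is a certificate $M$ on all signals. Since $k_1\neq0$ and $\hat K(0)>0$, Lemma 2(b,c) shows that $M$ is diagonal and nonnegative. Lemma 2(a) then gives $z'MWz\le\kappa\,z'Mz$ for all $z$, so $\alpha(W)\le\kappa$. ∎

*Proof of Theorem 1.* The equivalence is Theorem 2(c) with $k_1=1$, $k_0=l$ and $k=0$. It remains to make the stimulus an orbit when $n\ge3$.

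The matrices $F(z)=(lz-WS(z))S(z)'$, $z\in\mathbb R^n$, span $\mathbb R^{n\times n}$. Otherwise some $M$ and $-M$ would both be certificates on the constants, contradicting Lemma 2(b).

In the proof of Lemma 1, add to the list $x^1,\dots,x^m$ finitely many constants whose images under $F$ span. The resulting teaching signal $u$, of period $T$, passes through these points. Hence the linear map
$$\Gamma_u:Z\mapsto\int_0^T\operatorname{tr}(Z'F(u))\,F(u)\,dt$$
is positive definite.

For $n\ge3$, smooth embeddings of the circle in $\mathbb R^n$ are $C^1$-dense (Hirsch, 1976, Chapter 2). Take an embedding $\tilde u$ close to $u$. Then $Z=-T\,\Gamma_{\tilde u}^{-1}G_W(\tilde u)$ is small, so $\rho=1+\operatorname{tr}(Z'F(\tilde u))$ is positive.

Reparametrize $\tilde u$ by the new time $d\tau=\rho\,dt$. The line integral $\oint d\tilde u\,S(\tilde u)'$ is unchanged. The integral over one period that defines $G_W$ therefore becomes $TG_W(\tilde u)+\Gamma_{\tilde u}Z=0$, and the covariance remains positive definite. Finally, the velocity along an embedded closed curve extends to a smooth vector field on $\mathbb R^n$. ∎

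### 4.3 Amplitude: proof of Theorem 3

#### 4.3.1 Upper bounds

Write $G^\gamma_W$ for $G_W$ with window $K_\gamma$, and let $A_\gamma$ be either $1$ or $\sqrt\gamma$. A *probe of size $A_\gamma$* is a family of signals $x^\gamma$ with $\|x^\gamma+\dot x^\gamma/l\|_\infty=O(A_\gamma)$, such that positive multiples of $G_W^\gamma(x^\gamma)$ converge to a matrix $Q$.

Suppose that every $M\ne0$ has $\operatorname{tr}(MQ)<0$ for some such probe. By compactness, finitely many probes achieve this with a uniform margin on the unit sphere. For large $\gamma$ there is then no certificate on the corresponding signals, and Lemma 1(i) gives $R_\gamma(W)=O(A_\gamma)$.

It therefore suffices to exclude a matrix $M\ne0$ with $\operatorname{tr}(MQ)\ge0$ for all probes. A fixed signal $x$ is a probe of size $1$, with $Q=G_W^\infty(x)$. By Lemma 2(b,c), such an $M$ must be a nonnegative diagonal matrix $D$.

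**Size 1.** For $z\in\mathbb R^n$ and $\omega>0$, take $x^\gamma=\gamma^{-1}z\cos(\omega\gamma t)$. Here $K_\gamma x^\gamma=O(1)$ and $S(x^\gamma)=x^\gamma+O(\gamma^{-3})$. Since $\operatorname{Re}\hat K_\gamma(\omega\gamma)=l/(1+\omega^2)$,
$$2\gamma^2G_W^\gamma(x^\gamma)\to\Big(\frac l{1+\omega^2}I-W\Big)zz'.$$
Letting $\omega\to\infty$ gives $z'DWz\le0$ for all $z$, so $\alpha(W)\le0$. This is excluded in (a), which is thus proved.

**Size $\sqrt\gamma$.** Put
$$p=-1+\cos t+\sin2t,\qquad q=p-\ddot p=-1+r,\qquad r=2\cos t+5\sin2t .$$
Direct computation gives $\langle\dot p\rangle=\langle\dot pr\rangle=0$ and $\langle\dot pr^2\rangle=-3$. The substitution $t\mapsto\pi-t$ gives $\langle\dot pr^3\rangle=0$. Hence $\langle\dot pq\rangle=0$ and $\langle\dot pq^3\rangle=9$.

Choose $j$ with $d_j>0$, and take $x^\gamma=b\gamma^{-1/2}q(\gamma t)e_j$. Since $p=\Sigma_1*q$,
$$K_\gamma x^\gamma=b\gamma^{-1/2}(\gamma\dot p+lp)(\gamma t)\,e_j .$$
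Using $S(x)=x-x^3/3+O(x^5)$, we find
$$\gamma b^{-2}G_W^\gamma(x^\gamma)\to Q=\Big((l\langle pq\rangle-3b^2)I-\langle q^2\rangle W\Big)e_je_j'.$$
For large $b$ we have $\operatorname{tr}(DQ)<0$, a contradiction. Thus $R_\gamma(W)=O(\sqrt\gamma)$ for every $W$.

#### 4.3.2 Lower bound

Let $\gamma\ge l$. Let $x=u*g_l\not\equiv0$ be a scalar signal with $|u|\le R=\frac1{15}\sqrt{\gamma/l}$. By (5), it suffices to prove $\langle S(x)K_\gamma x\rangle>0$.

We have $|\dot x|=l|u-x|\le2lR$. From now on, measure time in units of $1/\gamma$. Then $|\dot x|\le\eta:=2lR/\gamma$, where
$$\eta\le2/15,\qquad\gamma\eta^2/l=4/225 .$$
Put $y=\Sigma_1*x$, $p=\dot y$ and $w=x-y=-\dot p$. Then $K_\gamma x=ly+\gamma p$. Since $\int\Sigma_1=\int|s|\Sigma_1(s)ds=1$,
$$|p|\le\eta,\qquad|w|\le\eta,\qquad|\dot w|\le2\eta .$$

The derivative of $S$ is $1-S^2$, so $S(x)=S(y)+w-\rho$ with
$$\rho=\int_0^wS(y+r)^2dr,\qquad|\rho|\le2\eta S(y)^2+\tfrac23|w|^3 .$$
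By periodicity, $\langle pS(y)\rangle=\langle pw\rangle=0$ and $\langle yw\rangle=\langle p^2\rangle$. Therefore
$$\langle S(x)K_\gamma x\rangle=lE-l\langle y\rho\rangle-\gamma\langle p\rho\rangle,\qquad E:=\langle yS(y)\rangle+\langle p^2\rangle>0.\tag{6}$$

The cubic term is controlled by an integration by parts:
$$\langle w^6\rangle=-\langle\dot pw^5\rangle=5\langle pw^4\dot w\rangle\le10\eta^2\langle|p|\,|w|^3\rangle .$$
By Cauchy–Schwarz, $\langle w^6\rangle^{1/2}\le10\eta^2\langle p^2\rangle^{1/2}$. Since $S(y)^2\le yS(y)$, it follows that
$$|\langle p\rho\rangle|\le2\eta^2\langle S(y)^2\rangle+\tfrac{20}3\eta^2\langle p^2\rangle\le7\eta^2E .$$

Next, $|y|\le|S(y)|+yS(y)$, which is a rewriting of $2|y|\le e^{2|y|}-1$. Hence
$$|\langle y\rho\rangle|\le\big(2\eta+\tfrac23\eta^3\big)\langle yS(y)\rangle+\tfrac23\langle|S(y)|\,|w|^3\rangle\le\big(2\eta+\tfrac23\eta^3+\tfrac{10}3\eta^2\big)E\le6\eta E .$$
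Substituting both bounds in (6) gives
$$\langle S(x)K_\gamma x\rangle\ge lE\big(1-\tfrac45-\tfrac{28}{225}\big)>0 .\qquad∎$$

### 4.4 Slow stimuli: proof of Theorems 4 and 5

*Proof of Theorem 4.* (a) An $\Omega$-slow scalar signal satisfies the classical interpolation formula (Boas, 1954, Chapter 11)
$$\dot x(t)=\frac{4\Omega}{\pi^2}\sum_{m\in\mathbb Z}\frac{(-1)^m}{(2m+1)^2}\,x\Big(t+\frac{(2m+1)\pi}{2\Omega}\Big).$$
Thus $\dot x=\mu*x$ for a measure with $\|\mu\|=\Omega$. On $[-\Omega,\Omega]$ we have $\hat K_\gamma(\omega)=(l+i\omega)\sum_{j\ge0}(i\omega/\gamma)^{2j}$. With $\delta_0$ the Dirac mass, this gives
$$K_\gamma x=\dot x+lx+\nu*x,\qquad\nu=(l\delta_0+\mu)*\sum_{j\ge1}\gamma^{-2j}\mu^{*2j},\qquad\|\nu\|\le\varepsilon .$$
Lemma 3 with $\varphi=\mathrm{id}$ yields
$$\langle S(x)K_\gamma x\rangle\ge(l-\varepsilon)\langle xS(x)\rangle\ge(l-\varepsilon)\langle S(x)^2\rangle,$$
and (5) concludes.

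(b) Suppose that $M$ is a certificate on the constants. Since $\hat K_\gamma(0)=l$ and $C$ is a sum of matrices $zz'$, Lemma 2(a) with $\omega=0$ gives $\operatorname{tr}(MB)\le0$.

By Lemma 2(b), the $M_{jj}$ are nonnegative and not all zero, and
$$\operatorname{tr}(MB)=\sum_{i,j}M_{ij}B_{ji}\ge\sum_jM_{jj}\Big(B_{jj}-\max_{i\ne j}|B_{ji}|\Big)>0 .$$
So no certificate exists, and Lemma 1(ii) applies. ∎

*Proof of Theorem 5.* Write $W=U+A$, where the symmetric part $U$ and the antisymmetric part $A$ are independent. Let $\|\cdot\|$ be the operator norm and $|\cdot|_{\max}$ the largest absolute value of an entry. We use the following standard facts (Anderson et al., 2010; Vershynin, 2018).

- The law of $U$ is orthogonally invariant. In probability, its spectral distribution tends to the semicircle law on $[-\sqrt2\sigma,\sqrt2\sigma]$, and $\|U\|\to\sqrt2\sigma$.
- With probability tending to one, $\|W\|\le3\sigma$.
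- An $L$-Lipschitz function of a uniform point on the unit sphere of $\mathbb R^n$ deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2/L^2}$, where $c>0$ is absolute.

Taking $D=I$ in (3) gives $\alpha(W)\le\|U\|$. Part (a) thus follows from Theorems 4(a) and 1.

For (b), we exclude certificates on the constants in a cube whose size depends only on $\sigma/l$. Lemma 1(i,ii) then finishes the proof; for the gradient rule, note that $\|x\|_\infty\le\|x+\dot x/l\|_\infty$. On constants, $G_W(z)=(lz-WS(z))S(z)'$ for every $\gamma$, so dividing by $l$ reduces us to $l=1$. Put $\delta=n^{-2/5}$.

**Step 1: a covariance for faint images.** We claim that there are constants $c_1,c_2>0$ such that, with probability tending to one, some symmetric $C\succeq c_1I$ makes $B=(W-I)C$ satisfy
$$\|B\|\le c_2,\qquad|B-I|_{\max}\le\delta.\tag{7}$$

Since $\sqrt2\sigma>1$, there is a bounded continuous $f$ with $\inf f>0$ such that $(\lambda-1)f(\lambda)$ has positive integral under the semicircle law. The number $b_n=n^{-1}\operatorname{tr}((U-I)f(U))$ tends in probability to this integral. Take $C=f(U)/b_n$. The bounds on $C$ and $\|B\|$ follow.

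Given the eigenvalues of $U$, we have $(U-I)C=O\Lambda O'$ with $O$ Haar distributed and $\operatorname{tr}\Lambda=n$. With probability tending to one, $\|\Lambda\|$ is bounded by a constant. For a fixed unit vector $a$, the number $a'O\Lambda O'a$ has mean $1$ and is a $2\|\Lambda\|$-Lipschitz function of $O'a$. Apply concentration to $a=e_i$ and $a=(e_i\pm e_j)/\sqrt2$. This gives $|(U-I)C-I|_{\max}\le\delta/2$, except with probability $O(n^2e^{-c_3n^{1/5}})$ for some $c_3>0$.

Given $U$, each entry of $AC$ is a centered Gaussian of variance at most $\sigma^2\|C\|^2/(2n)$. A union bound gives $|AC|_{\max}\le\delta/2$ with probability tending to one. This proves (7).

**Step 2: one bright image per neuron.** Put $\psi(s)=\operatorname{artanh}s-s$. Fix $\beta\in(0,1)$ so close to $1$ that
$$\tau:=\beta\psi(\beta)\ge8(c_2+1)^2/c_1 .$$
For $X$ in the box $|X-I|_{\max}\le3\delta$, define vectors $s^1,\dots,s^n$ and a matrix $N(X)$ by
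$$s_i^j=\beta X_{ji}/X_{jj},\qquad N(X)_{ij}=\psi(s_i^j)/\psi(\beta)\ \ (i\ne j),\qquad N(X)_{jj}=0 .$$
Thus $s_j^j=\beta$, and the other entries of $s^j$ are $O(\delta)$. Since $\psi(s)=O(s^3)$, we have uniformly on the box
$$\|N(X)\|=O(n\delta^3)=o(1),\qquad|N(X)X|_{\max}=O(\delta^3+n\delta^4)=o(\delta).$$

Let $n$ be large, and let $Z$ be any matrix with $\|Z\|\le\delta$. By (7), the map $X\mapsto B+Z-N(X)X$ sends the box into itself. Brouwer's theorem gives $X$ with
$$(I+N(X))X=B+Z .$$
In particular $\|X\|\le2(c_2+1)$. Since $X_{jj}\ge1/2$,
$$P:=\sum_jX_{jj}\,s^j(s^j)'\preceq2X'X\preceq\tau C .$$

**Step 3: no certificate.** The constants $z^j=\operatorname{artanh}s^j$ lie in the cube $\|z\|_\infty\le\operatorname{artanh}\beta$. They satisfy
$$G_W(z^j)=\psi(s^j)(s^j)'+(I-W)s^j(s^j)' .$$
By construction, $\sum_jX_{jj}\psi(s^j)(s^j)'=\tau(I+N(X))X=\tau(B+Z)$. Therefore
$$\sum_jX_{jj}\,G_W(z^j)+(I-W)(\tau C-P)=\tau Z .$$

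Suppose that $M$ is a certificate on the cube. Multiply this identity by $M$ and take traces. The sum is nonnegative by definition of a certificate. The second term is nonnegative by Lemma 2(a), because $\tau C-P\succeq0$. Hence $\operatorname{tr}(MZ)\ge0$ for every small $Z$, which forces $M=0$. This contradiction proves (b), with $R=1+\operatorname{artanh}\beta$. ∎

## 5 Discussion and conclusion

A single index determines what each rule can learn, and at what amplitude.

| Index of the target | Gradient rule | Biological rule | Amplitude needed as $\gamma\to\infty$ |
|---|---|---|---|
| $\alpha(W)>l$ | teachable | teachable | bounded |
| $0<\alpha(W)\le l$ | not teachable | teachable | bounded |
| $\alpha(W)\le0$ | not teachable | teachable | of order $\sqrt\gamma$ |

These results delimit the interpretation of STDP as a differential operator. An exact derivative satisfies $\langle S(x_i)\dot x_i\rangle=0$, and these $n$ identities are the source of the obstruction in Theorem 1. A window of positive width removes the obstruction, but slow stimuli restore it up to an error of order $\Omega^2$. The theory therefore makes a prediction that requires no knowledge of the stimulus beyond its bandwidth: a network taught by slow inputs must satisfy the inequality of Theorem 4(a).

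The ability to teach every network is a nonlinear effect. Suppose that $S$ is replaced by the identity and that $x$ teaches $W$. A left eigenvector $a^*$ with eigenvalue $\lambda$ then gives $\lambda\langle|a^*x|^2\rangle=\langle K(a^*x)\,\overline{a^*x}\rangle$. By Parseval's identity, $\lambda$ lies in the closed convex hull of $\hat K(\mathbb R)$, which for $K_\gamma$ is a filled ellipse.

Teaching a connectivity also differs from reproducing a stimulus. In the example of Section 2.3, learning converges from every initial condition under an arbitrarily slow input, and the learned network is silent. Convergence alone therefore does not guarantee replay.

Some questions remain open. Our theorems concern the averaged rules, and we have not estimated the period of a teaching stimulus or the speed of convergence. For an individual matrix and slow stimuli, Theorem 4 leaves a gap between its necessary and sufficient conditions. Likewise, for the windows covered by Theorem 2(b) but not by 2(c), we have an obstruction but not the exact range.
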